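# Trading Population Size for Offspring in Hypervolume-Based Archiving

Claude

*Autonomous unpublished manuscript*

***Abstract*— With fewer offspring than parents, a non-decreasing hypervolume-based archiving algorithm can get stuck in a suboptimal population. We ask whether a larger population makes up for this. How large must $\mu$ be so that a $(\mu+\lambda)$-archiving algorithm, given best-case offspring on any finite objective space, reaches at least the hypervolume of the best $k>\lambda$ points?**

**For two objectives the answer is exactly $k+\lceil k/\lambda\rceil-1$. For three objectives no population size suffices if $\lambda=1$, but $k+O(k/\sqrt\lambda)$ suffices for every $\lambda\ge2$. This excess is optimal up to a constant factor when $\lambda$ is at most a small constant times $k$. For four or more objectives no population size suffices for any $\lambda<k$. If there are $d\ge3$ objectives, with $d$ fixed and values in $\{1,\dots,W\}$ where $W\ge k^2$, then the population size beyond which $\lambda=1$ always succeeds is $\Theta(k(\log W/\log\log W)^{d-2})$. The upper bounds hold for all increasing archiving algorithms and the lower bounds for all non-decreasing ones.**

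***Index Terms*—Multiobjective optimization, Hypervolume indicator, Archiving, Local search, Resource augmentation.**

## I. Introduction

A hypervolume-based evolutionary algorithm has two size parameters, the number $\mu$ of points it keeps and the number $\lambda$ of points it creates per generation. Its archiving algorithm selects the survivors. This algorithm is *non-decreasing* if it never loses hypervolume, and *increasing* if in addition it gains hypervolume whenever it can. For example, the selection of SMS-EMOA [1] with a fixed reference point is increasing and has $\lambda=1$.

Zitzler, Thiele, and Bader [16] showed that non-decreasing algorithms with $\lambda=1$ may miss the optimum, however fortunate their offspring. Bringmann and Friedrich [3] extended this to all $\lambda<\mu$. Improving on Ulrich and Thiele [15], they also showed that on finite objective spaces increasing algorithms can get within a factor $2-\lambda/\mu$ of the optimum.

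In these results $\mu$ is both the memory of the algorithm and the size of the set it is compared with. We separate the two roles. A user who would be content with the quality of the best $k$ points is free to choose $\mu>k$. We call an algorithm *$k$-effective* if it can always reach the hypervolume of the best $k$ points, and we ask which population sizes make this possible. Such comparisons with a handicapped optimum are familiar from paging [14] and selfish routing [12]. We are not aware of one for the effectiveness of archiving.

Approximation ratios do not answer the question. The best $\mu$ points may be hardly better than the best $k$, so any constant-factor loss can be too much. Indeed, hypervolume subset selection has an approximation scheme in every fixed dimension [2], while the answer to our question changes twice as the number $d$ of objectives grows. The following table gives the population size needed for $\lambda<k$.

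| | $\lambda=1$ | $2\le\lambda<k$ |
|---|---|---|
| $d=2$ | exactly $2k-1$ | exactly $k+\lceil k/\lambda\rceil-1$ |
| $d=3$ | none suffices | at most $k+O(k/\sqrt\lambda)$ |
| $d\ge4$ | none suffices | none suffices |

Sections I-A and I-B describe the results. Sections II and III provide notation and tools. Sections IV to VI treat the rows of the table, Section VII treats bounded objective values, and Section VIII treats worst-case offspring.

### A. Results on two and three objectives

For two objectives we determine the threshold for all $k$ and $\lambda$ (cf. Theorem IV.1). In particular, $2k-1$ points that no single exchange improves have at least the hypervolume of any $k$ points.

For three objectives one offspring is never enough (cf. Theorem V.1), whereas two offspring are enough once $\mu\ge52k$ (cf. Theorem V.2). More offspring reduce the excess $\mu-k$ to $O(k/\sqrt\lambda)$ (cf. Theorem V.3). This is tight for $2\le\lambda\le c_0k$, where $c_0>0$ is an absolute constant (cf. Theorem V.4).

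These upper bounds use exchange graphs, which Mustafa and Ray [11] and Chan and Har-Peled [5] introduced to geometric local search. Bus et al. [4] studied small exchanges for hitting sets. Closest to our work are the approximation schemes of Chaplick et al. [6] for maximum coverage and of Inamdar [8] for partial covering. We credit to that line of work the qualitative principle that, with planar exchange graphs, $(1+\varepsilon)k$ sets suffice once the exchanges are large enough. Our contributions here are the exact threshold for $d=2$, and the smallest workable $\lambda$ and the tight rate for $d=3$. The case $\lambda=2$ needs a new volume argument.

### B. Results on more objectives

For $d\ge4$, even $k-1$ offspring and an arbitrarily large population do not suffice (cf. Theorem VI.1). Since $k$ offspring and $\mu=k$ do suffice, no amount of memory replaces the last offspring.

These examples use a wide range of objective values, and this is unavoidable. For fixed $d\ge3$ and values in $\{1,\dots,W\}$, a population of size $O(k(\log W/\log\log W)^{d-2})$ suffices already for $\lambda=1$. For $\lambda=1$ and $W\ge k^2$ this bound is tight (cf. Theorem VII.1).

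## II. Preliminaries

We use the model of [3]. The objective space $\mathcal Y\subset\mathbb R_{>0}^d$ is finite, all objectives are maximized, and the reference point is the origin. A point $p$ *dominates* $x$ if $p\ge x$ coordinatewise. An *antichain* is a set in which no point dominates another. We write

$$\mathrm{box}(p)=\prod_i[0,p_i],\qquad D(P)=\bigcup_{p\in P}\mathrm{box}(p),\qquad \mathrm{HYP}(P)=\mathrm{VOL}(D(P)).$$

The *exclusive region* of $p\in P$ is $D(P)\setminus D(P\setminus\{p\})$. Its volume is the *contribution* $\mathrm{CON}_P(p)$.

A *$\mu$-population* has at most $\mu$ points. Multiplicities do not affect the hypervolume and are ignored. The largest hypervolume of a $k$-population in $\mathcal Y$ is $\mathrm{maxHYP}_k(\mathcal Y)$.

A $(\mu+\lambda)$-archiving algorithm maps a $\mu$-population $P$ and a $\lambda$-population $Q$ to a $\mu$-population $P'\subseteq P\cup Q$. It is *non-decreasing* if always $\mathrm{HYP}(P')\ge\mathrm{HYP}(P)$. It is *increasing* if, in addition, this inequality is strict whenever $\mathrm{maxHYP}_\mu(P\cup Q)>\mathrm{HYP}(P)$.

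**Definition II.1.** *An archiving algorithm is* $k$-effective *for $d$ objectives if, for every finite $\mathcal Y\subset\mathbb R^d_{>0}$ and every initial population in $\mathcal Y$, some sequence of offspring populations in $\mathcal Y$ leads it to hypervolume at least $\mathrm{maxHYP}_k(\mathcal Y)$.*

For $k=\mu$ this is effectiveness as in [3]. If $\lambda,\mu\ge k$, every increasing algorithm is $k$-effective, since an optimal $k$-population can be offered repeatedly. If $\mu<k$ and $d\ge2$, an antichain of $k$ points defeats every algorithm. Hence we assume $1\le\lambda<k\le\mu$ throughout.

**Definition II.2.** *A $\mu$-population $P'\subseteq\mathcal Y$ is* reachable *from a $\mu$-population $P\subseteq\mathcal Y$ if $|P'\setminus P|\le\lambda$. We call $P$* stable *if no reachable population has larger hypervolume.*

*We call $P$ a* trap *if every other reachable population has smaller hypervolume and $\mathrm{HYP}(P)<\mathrm{maxHYP}_k(\mathcal Y)$.*

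*A* bad pair *$(P,O)$ consists of a stable population $P$ with exactly $\mu$ points and a $k$-population $O\subseteq\mathcal Y$ such that $\mathrm{HYP}(P)<\mathrm{HYP}(O)$ and $P\cup O$ is an antichain.*

**Lemma II.3.** *If a trap exists, no non-decreasing algorithm is $k$-effective. If no bad pair exists, every increasing algorithm is $k$-effective.*

*Proof.* A non-decreasing algorithm never leaves a trap.

An increasing algorithm can be led to a stable population $P$, because $\mathcal Y$ is finite. Suppose $\mathrm{HYP}(P)<\mathrm{maxHYP}_k(\mathcal Y)$. Then some point of $\mathcal Y$ would add volume to $P$. By stability, $|P|=\mu$ and $P$ is an antichain. If some $y\in\mathcal Y\setminus\{p\}$ dominated $p\in P$, no point of $P$ would dominate $y$, and replacing $p$ by $y$ would increase the hypervolume. So $P$ consists of maximal points of $\mathcal Y$. An optimal $O$ can also be chosen among the maximal points, which gives a bad pair. □

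Our upper bounds thus concern every stable population. They therefore also hold almost surely when each $\lambda$-population is generated with probability bounded away from zero in each generation. A trap remains a trap if $k$ is increased, or if further coordinates equal to $1$ are appended to all points.

## III. Technical Basics

### A. The exchange graph

Fix a bad pair $(P,O)$ and put $Z=P\cup O$, $A=P\setminus O$, and $B=O\setminus P$. Then $|A|-|B|\ge\mu-k$. Let

$$\mathrm{gain}(T)=\mathrm{VOL}(D(T)\setminus D(P)),\qquad g=\max_{b\in B}\mathrm{gain}(\{b\})>0.$$

**Lemma III.1.** *Every $p\in P$ has $\mathrm{CON}_P(p)\ge g$. Moreover, $\mathrm{VOL}(D(P)\setminus D(O))<\mathrm{gain}(B)\le kg$.*

*Proof.* Replacing $p$ by a point of gain $g$ changes the hypervolume by at least $g-\mathrm{CON}_P(p)$, so stability gives the first claim. The second follows from $\mathrm{HYP}(P)<\mathrm{HYP}(O)$ and subadditivity of volume. □

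Let $<_i$ be the order of $Z$ by the $i$-th coordinate, with ties broken once and for all. Since $Z$ is an antichain, no point precedes another in all $d$ orders. Two points are *adjacent* if every other point precedes both of them in some order. The *exchange graph* $G$ is the bipartite graph on $A\cup B$ formed by the adjacent pairs with one point on each side.

For $d=2$ adjacent points are consecutive, so $G$ is a disjoint union of paths. For $d=3$ we use a theorem of Schnyder [13]: for three linear orders in which no element precedes another in all three, the adjacent pairs form a planar graph. Hence $G$ is planar.

**Lemma III.2.** *If $x$ is dominated by a point of $A$ and a point of $B$, but by no point of $P\cap O$, then both ends of some edge of $G$ dominate $x$.*

*Proof.* Let $U(a,b)$ be the set of points of $Z$ that precede both $a$ and $b$ in none of the orders. Choose $a\in A$ and $b\in B$ dominating $x$ with $U(a,b)$ minimal. Suppose it contains a third point $y$. Then $y$ dominates $x$, so by symmetry we may assume $y\in A$. We have $U(y,b)\subseteq U(a,b)$. In an order with $a<_ib$ we also have $a<_iy$, so $a\notin U(y,b)$. This contradicts minimality, and so $ab$ is an edge. □

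A *move* is a pair of sets $S\subseteq A$ and $T\subseteq B$ such that $T$ contains all neighbors of $S$ and $|T|\le\min\{\lambda,|S|\}$. A *cover* is a family of moves with non-negative weights in which every vertex of $A$ has total weight at most $1$ and every vertex of $B$ has total weight at least $1$. Both notions make sense in any bipartite graph with designated sides. Put

$$\mathrm{loss}(S)=\mathrm{VOL}\big(D(S)\setminus(D(P\setminus S)\cup D(O))\big).$$

**Lemma III.3.** *Every move of $G$ satisfies $\mathrm{gain}(T)\le\mathrm{loss}(S)$, and $G$ has no cover.*

*Proof.* The population $(P\setminus S)\cup T$ is reachable. Let $x\in D(P)$ be a point that it no longer dominates. If $x\in D(O)$, Lemma III.2 gives an edge $ab$ whose ends dominate $x$. Then $a\in S$ and hence $b\in T$, which is impossible. So the volume lost is at most $\mathrm{loss}(S)$, and stability gives the first claim.

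A point dominated by $a\in A$ counts towards $\mathrm{loss}(S)$ only if $a\in S$. A cover with weights $\alpha_i$ would therefore give

$$\mathrm{gain}(B)\le\sum_i\alpha_i\,\mathrm{gain}(T_i)\le\sum_i\alpha_i\,\mathrm{loss}(S_i)\le\mathrm{VOL}(D(P)\setminus D(O)),$$

contradicting Lemma III.1. □

The *surplus* $\sigma(X)$ of a vertex set or subgraph $X$ is its number of $A$-vertices minus its number of $B$-vertices.

### B. Two building blocks

**Lemma III.4.** *For positive numbers $e_1,\dots,e_n$ and $f_1,\dots,f_{n-1}$ there is an antichain $z_1,\dots,z_n\in\mathbb R^2_{>0}$ with the following property. Its bounding box, anchored at the origin, splits into cells $(i,j)$, and $z_l$ dominates cell $(i,j)$ exactly if $i\le l\le j$. The areas of the cells satisfy $\beta_{ii}=e_i$ and, for $i<j$,*

$$\beta_{ij}=\frac{f_i\cdots f_{j-1}}{e_{i+1}\cdots e_{j-1}},\qquad \beta_{ji}=\frac{e_ie_j}{\beta_{ij}}.$$

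*Proof.* Starting from $w_1=1$, solve $w_ih_i=e_i$ and $w_ih_{i+1}=f_i$. Put $z_l=(w_1+\dots+w_l,\ h_l+\dots+h_n)$. The axis-parallel lines through these points form cells of width $w_i$ and height $h_j$. □

**Lemma III.5.** *Let $m\ge2$ and $s,\gamma\ge1$ be integers, and put $K=\gamma(2s)^m$ and $M=K^s$. There is a set $U\subseteq\{1,\dots,M\}^m$ of $\binom{s+m-1}{m-1}$ points such that*

1) *$\eta:=M^m-\mathrm{HYP}(U)\ge1$,*
2) *$\mathrm{CON}_U(u)\ge\gamma\eta$ for all $u\in U$,*
3) *some $u^*\in U$ has all coordinates except the first equal to $M$.*

*Proof.* Let $I_0=(M-1,M]$ and $I_j=(M-K^j,M-K^{j-1}]$ for $1\le j\le s$. For $v\in\{0,\dots,s\}^m$ with coordinate sum $|v|$, the cell $\prod_iI_{v_i}$ has volume between $K^{|v|}/2^m$ and $K^{|v|}$. Let $U$ consist of the upper corners of the cells with $|v|=s$.

The upper corner of cell $v$ dominates cell $v'$ exactly if $v'\ge v$. So the undominated cells are those with $|v|<s$, and $1\le\eta\le s^mK^{s-1}$. Each point of $U$ contributes its own cell, whose volume is at least $K^s/2^m\ge\gamma\eta$. The cell $(s,0,\dots,0)$ gives $u^*$. □

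## IV. Two Objectives

**Theorem IV.1.** *Let $d=2$. If $\mu\ge k+\lceil k/\lambda\rceil-1$, every increasing $(\mu+\lambda)$-archiving algorithm is $k$-effective. Otherwise no non-decreasing one is.*

The upper bound is a packing argument, in which short paths of the exchange graph lend their surplus to pieces of the other paths.

*Proof of the upper bound.* Given a bad pair, we construct a cover with unit weights, contradicting Lemma III.3. Every component $C$ of $G$ is a path and has $\sigma(C)\in\{-1,0,1\}$. Put $n(C)=|C\cap B|$. Then

$$\sum_C(\lambda\sigma(C)-n(C))\ge\lambda(\mu-k)-k\ge-\lambda.\tag{1}$$

Call $C$ a *donor* of *capacity* $\lambda-n(C)$ if $\sigma(C)=1$ and $n(C)<\lambda$. The terms of (1) for all other components are non-positive.

A component $C$ that is not a donor has $1+\sigma(C)$ ends in $A$. From such an end the path reads $a_1b_1a_2b_2\dots$, and $(\{a_1,\dots,a_j\},\{b_1,\dots,b_j\})$ is a move for $j\le\lambda$. At each such end in turn, take the longest move of this kind that reuses no $B$-vertex. This leaves a *remainder* of

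$$r(C)=\max\{0,\ n(C)-(1+\sigma(C))\lambda\}$$

consecutive $B$-vertices, and the $A$-vertices between them are unused. If $r(C)>0$, the term of $C$ in (1) is $-(r(C)+\lambda)$. So the total capacity of the donors is at least

$$\sum_{C:\,r(C)>0}(r(C)+\lambda)-\lambda.\tag{2}$$

We process the remainders one after another. Take an unused donor, and let $j$ be the smaller of its capacity and the number of $B$-vertices left in the current remainder. Combine the donor with the next $j$ of these vertices and the $j-1$ $A$-vertices between them. This is a move.

A finished remainder has consumed donors of total capacity less than $r(C)+\lambda$. An unfinished one has consumed less than $r(C)$. By (2), the donors do not run out. Each donor left at the end is a move by itself, and we have a cover. □

*Proof of the lower bound.* Put $t=\mu-k+1$. Then $1\le t\le\lceil k/\lambda\rceil-1$, so $t\lambda\le k-1$. Let $M=2t(\lambda+1)$. Apply Lemma III.4 to a sequence made of the following groups.

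- There are $t$ *blocks* of $2\lambda+1$ points. Within a block, odd positions have $e=2$, even positions have $e=1$, and $f=2M$.
- There is a single point $b^*$ with $e=M$.
- There are $k-1-t\lambda$ single *common* points with $e=2M$.

Between groups we set $f=\varepsilon$ and let $\varepsilon\to0$. A cell $(i,j)$ with $i<j$ in different groups then has area $o(1)$.

Let $\mathcal Y$ be the set of all these points. Let $P$ consist of the odd block positions and the common points. Let $O$ consist of the even block positions, $b^*$, and the common points. Then $|P|=\mu$ and $|O|=k$. Writing $\Delta(X)=\mathrm{HYP}(\mathcal Y)-\mathrm{HYP}(X)$, we have

$$\Delta(P)=M+t\lambda+o(1),\qquad\Delta(O)=M+o(1).$$

It remains to show $\Delta(X)\ge M+t\lambda+1$ for every reachable $X\ne P$. This is clear if $X$ omits a common point or two consecutive points of a block, since either costs $2M$.

Otherwise $X$ has at least $\lambda$ points in every block, with equality only if these are the even positions. If $b^*\in X$, then $X$ has at most $\lambda-1$ even positions in total. It then has at least $\lambda+1$ points in every block, so $|X|>\mu$, which is impossible. Hence $X$ omits $b^*$. It also omits at least $t\lambda$ block points, and one of them is odd because $X\ne P$. This gives the required bound, so $P$ is a trap. □

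## V. Three Objectives

### A. One offspring and two offspring

**Theorem V.1.** *For $d=3$, $k\ge2$, and every $\mu$, no non-decreasing $(\mu+1)$-archiving algorithm is $k$-effective.*

This is the case $d=3$, $r=1$, $s=\mu-1$ of Lemma VII.2 below. A second offspring changes the situation.

**Theorem V.2.** *For $d=3$, $\lambda\ge2$, and $\mu\ge52k$, every increasing $(\mu+\lambda)$-archiving algorithm is $k$-effective.*

In a large bad pair, most points of $P$ lie in long chains wedged between two points of $O$. We show that such a chain must protrude from $D(O)$ by a volume proportional to its length, which Lemma III.1 does not allow.

*Proof.* We show that a bad pair has $\mu<52k$.

*Step 1: Vertices of degree at most one.* To each such $a\in A$ assign a point of $B$, namely its neighbor if it has one. Pair up vertices with the same assigned point, leaving at most $k$ unpaired. A pair $S$ forms a move with its assigned point and a point of gain $g$. So $\mathrm{loss}(S)\ge g$ by Lemma III.3. The regions measured by these losses are disjoint subsets of $D(P)\setminus D(O)$, so there are fewer than $k$ pairs. Thus fewer than $3k$ vertices of $A$ have degree at most one.

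*Step 2: Almost all other vertices are wedged.* A point $z$ is adjacent to at most one point that precedes it in $<_i$ and in no other order. Indeed, if $y<_iy'$ are two such points, then $y'$ precedes both $y$ and $z$ in no order, so $y$ and $z$ are not adjacent.

Every edge of $G$ has an end that precedes the other end in exactly one order $<_i$. If this end is in $B$, the edge has *type $i$*. By the previous paragraph, at most $3k$ edges have no type, and the typed edges at a vertex of $A$ have distinct types. Apart from fewer than $6k$ exceptions, each $a\in A$ therefore has edges of two types. By symmetry it suffices to show that fewer than $15k$ vertices have edges of types $1$ and $2$. Then $\mu\le|A|+k<52k$.

Process the points of $Z$ in decreasing order of $<_3$. A processed point *hides* another if it follows it in both $<_1$ and $<_2$. The processed points that are not hidden are *visible*. They form a staircase, increasing in $<_1$ and decreasing in $<_2$. Each point is visible just after it is processed, since $Z$ is an antichain. Call $a\in A$ *wedged* if at that moment it has two neighbors on the staircase and both belong to $O$.

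Let $ab$ have type $1$. Then $b$ is processed before $a$, and every other point $z$ processed before $a$ satisfies $z<_1b$ or $z<_2a$. Such a point neither hides $b$ nor lies between $b$ and $a$ on the staircase. So $b$ is the left neighbor of $a$. Likewise, an edge of type $2$ gives the right neighbor. It thus suffices to count wedged points.

*Step 3: Slots.* A *slot* is a pair $o<_1o'$ of points of $O$, together with a maximal time interval during which they are consecutive among the visible points of $O$. The points hidden in one step are consecutive, and the new point takes their place. So a step creates at most two slots if the new point is in $O$. Otherwise it creates at most one, and only if it hides a point of $O$. Hence there are at most $3k$ slots.

The *rectangle* of a slot is $R=(o_1,o_1']\times(o_2',o_2]$. Slots that exist at the same time have disjoint rectangles.

Assign each wedged point to the slot formed by its two neighbors just after it is processed. Fix a slot and let $a^0,\dots,a^t$ be its wedged points in processing order, with third coordinates $h_0,\dots,h_t$. Write $\bar z=[0,z_1]\times[0,z_2]$.

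Call a point *inner* if it follows $o$ in $<_1$ and follows $o'$ in $<_2$. Just after $a^j$ is processed, it is the only visible inner point, so it hides all earlier inner points. This gives $\bar a^0\subseteq\dots\subseteq\bar a^t$. As $Z$ is an antichain, $h_0>\dots>h_t$. Moreover, no inner point of $O$ is processed between $a^0$ and $a^t$, because it would end the slot.

For $j<t$ put

$$F_j=(R\cap\bar a^j)\setminus\bar a^0,\qquad\Pi_j=F_j\times(h_{j+1},h_j].$$

If $z\in O$ has $z_3>h_{j+1}$ and $\bar z$ meets $R$, then $z$ is inner. It was therefore processed before $a^0$, and $\bar z\subseteq\bar a^0$. Hence $\Pi_j\subseteq D(P)\setminus D(O)$.

These prisms are disjoint, also across slots. To see this, consider the moment when exactly the points with third coordinate at least $h$ have been processed. A prism that meets height $h$ belongs to a slot existing at that moment, and such slots have disjoint rectangles.

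*Step 4: The prisms are large.* Let $3\le l\le t-1$, and let $\varphi$ be the area of $F_l$. We claim that $\mathrm{VOL}(\Pi_l)\ge g/3$. Note that

$$\bar a^l\subseteq F_l\cup\bar a^0\cup\bar o\cup\bar o'.\tag{3}$$

Replace $a^1,a^2$ in $P$ by $o,o'$. A lost point has height in $(h_l,h_1]$, because $a^l$ stays. Its projection lies in $F_l$ by (3), because $a^0$, $o$, and $o'$ are present and have height at least $h_1$. Stability gives

$$\mathrm{gain}(\{o,o'\})\le\varphi\,(h_1-h_l).\tag{4}$$

The exclusive region of $a^l$ in $P$ lies at heights in $(h_{l+1},h_l]$. Its projection $E$ avoids $\bar a^0$. A point above this region and higher than $h_l$ is not dominated by $P$. Therefore

$$\big(E\cap(\bar o\cup\bar o')\big)\times(h_l,h_1]\subseteq D(\{o,o'\})\setminus D(P).$$

By (4), each of $E\cap\bar o$ and $E\cap\bar o'$ has area at most $\varphi$. By (3), $E$ has area at most $3\varphi$. Thus

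$$g\le\mathrm{CON}_P(a^l)\le3\varphi\,(h_l-h_{l+1})=3\,\mathrm{VOL}(\Pi_l).$$

By Lemma III.1 there are fewer than $3k$ such prisms over all slots. Each slot has at most four other wedged points. So there are fewer than $3k+4\cdot3k=15k$ wedged points. □

### B. Many offspring

**Theorem V.3.** *There is a constant $C$ such that for $d=3$, $\lambda\ge2$, and $\mu\ge k+Ck/\sqrt\lambda$, every increasing $(\mu+\lambda)$-archiving algorithm is $k$-effective.*

We use two facts about planar graphs, which hold with a common constant $c\ge1$. Here $N(\cdot)$ denotes the set of neighbors.

1) If the graph has $n\ge\lambda$ vertices, they can be partitioned into $X,V_1,\dots,V_t$ such that no edge joins different sets $V_i$, each $|V_i\cup N(V_i)|\le\lambda$, and $|X|+\sum_i|N(V_i)\cap X|\le cn/\sqrt\lambda$. This is due to Frederickson [7]; see also [6].
2) If the graph has at most $\lambda$ vertices, they can be ordered so that, for each prefix, at most $w:=c\sqrt\lambda$ vertices meet all edges leaving the prefix. By Lipton and Tarjan [10], deleting $O(\sqrt\lambda)$ vertices leaves two non-adjacent parts with at most two thirds of the vertices each. It suffices to order these parts recursively and put the deleted vertices last.

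*Proof of Theorem V.3.* By Theorem V.2 it suffices to treat $\lambda\ge(200c)^2$ and $\mu\ge(1+\gamma)k$, where $\gamma=200c/\sqrt\lambda\le1$. Given a bad pair, we again find a cover. Let $n=|A|+|B|$. If $n\le\lambda$, then $(A,B)$ is a move, so assume $n>\lambda$. Since $|A|\ge(1+\gamma)|B|$, we have $\sigma(G)\ge\gamma n/3$.

Apply the first fact. Let $G'$ be the disjoint union of the graphs induced by the sets $V_i\cup(N(V_i)\cap B)$, together with isolated copies of the vertices of $X\cap B$. Each $A$-vertex of $G'$ occurs once and has a copy of each of its neighbors. So a cover of $G'$ yields a cover of $G$ by identifying copies.

Put $L=\lfloor\lambda/2\rfloor$ and $\rho=(4w+2)/(L-2w)\le30c/\sqrt\lambda$. At most $cn/\sqrt\lambda$ vertices were deleted or added in forming $G'$. Hence $|G'|\le2n$ and $\sigma(G')\ge60cn/\sqrt\lambda\ge\rho|G'|$. Order each part of $G'$ as in the second fact and concatenate these orders.

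We show by induction on $|H|$ that every induced subgraph $H$ of $G'$ with $\sigma(H)\ge\rho|H|$ has a cover. If $|H|\le\lambda$, all of $H$ is a move. Otherwise consider the $|H|$ *windows* of $L$ cyclically consecutive vertices of $H$. For each window $I$, a set $J$ of at most $2w$ vertices of $H$ meets all edges leaving $I$. Put

$$S=(I\setminus J)\cap A,\qquad T=(I\cup J)\cap B.$$

Then $T$ contains all neighbors of $S$, and $|T|\le L+2w\le\lambda$. Also $|S|-|T|\ge\sigma(I)-2w$. So $(S,T)$ is a move if $\sigma(I)\ge2w$. If this holds for all windows, their moves with weights $1/L$ form a cover.

Suppose that it fails for some window. The average surplus of a window is at least $\rho L\ge2w$, and successive windows differ in surplus by at most $2$. So some window has $2w\le\sigma(I)<2w+2$. Take its move with weight $1$, and delete $(I\cup J)\cap A$ and $(I\setminus J)\cap B$ from $H$.

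All deleted $B$-vertices lie in $T$, all of $S$ is deleted, and no remaining $A$-vertex loses a neighbor. At least $L-2w$ vertices are deleted, while the surplus falls by at most $4w+2=\rho(L-2w)$. So the remaining graph has a cover by induction. Adding $(S,T)$ gives a cover of $H$. □

The matching lower bound uses a triangular lattice, as does the hardness proof in [2]. Jartoux and Mustafa [9] used planar expansion in a similar way to limit geometric local search.

**Theorem V.4.** *For $d=3$ and $k\le\mu\le k+k/(136\sqrt\lambda)-5\sqrt k$, no non-decreasing $(\mu+\lambda)$-archiving algorithm is $k$-effective.*

*Proof.* For $v\in\mathbb Z^3$ write $2^v=(2^{v_1},2^{v_2},2^{v_3})$. The *cell* of $x\in\mathbb Z^3$ is $\prod_i(2^{x_i-1},2^{x_i}]$. It has volume $2^{x_1+x_2+x_3-3}$ and is dominated by $2^v$ exactly if $v\ge x$.

Color the vectors $v$ of coordinate sum zero by $v_1+2v_2\bmod3$. Join each $b$ of color $1$ to the vectors $b+n_i$ of color $0$, where $n_1=(-1,0,1)$, $n_2=(1,-1,0)$, and $n_3=(0,1,-1)$. This gives the infinite honeycomb graph. To the edge $\{b,b+n_i\}$ assign the cell of $b$ with its $i$-th coordinate lowered by one. This cell has volume $1/16$. Among the vectors of colors $0$ and $1$, only the ends of the edge dominate it.

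Let $\ell=\lfloor\sqrt k\rfloor-1$, fix $b_0$ of color $1$, and put

$$B=\{b_0+i(n_2-n_1)+j(n_3-n_1):0\le i,j<\ell\}.$$

This set has at most $(\ell+1)^2\le\mu$ neighbors. Let $A$ be a set of $\mu$ vectors of color $0$ that contains them all, and put $P=2^A$. Obtain $O$ from $2^B$ by multiplying all third coordinates by $1+\delta$, where $\delta=1/(17\sqrt\lambda)$. Let $\mathcal Y=P\cup O$.

A reachable population other than $P$ removes a set $\emptyset\ne S\subseteq A$ and adds a set $T\subseteq B$ with $|T|\le\min\{\lambda,|S|\}$. The vectors of color $0$ form a grid with basis $n_2-n_1$, $n_3-n_1$. Without loss of generality, $S$ meets at least $\sqrt{|S|}$ lines in direction $n_2-n_1$. The edges of directions $n_1$ and $n_2$ form disjoint paths, one along each line in this direction. So at most $|S|+|T|-\sqrt{|S|}$ of these edges join $S$ to $T$. At most $|S|$ edges of direction $n_3$ do so. Hence at least $\sqrt{|S|}$ of the $3|S|$ edges at $S$ do not end in $T$.

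Ignore the factor $1+\delta$ for a moment. The cells of these edges and the cells of $S$ are then lost. Only the cells of $T$ are gained, because every other cell below $b\in B$ lies below a neighbor of $b$. Restoring the factor adds volume at most $\delta|T|\le\sqrt{|S|}/17$. So the hypervolume changes by at most

$$\frac{|T|-|S|}{8}-\frac{\sqrt{|S|}}{16}+\frac{\sqrt{|S|}}{17}<0.$$

Finally, $A$ contains $B+n_1$. Translation by $n_1$ preserves hypervolume, and each box of $P$ has volume $1$. Thus

$$\mathrm{HYP}(P)\le\mathrm{HYP}(2^B)+\mu-\ell^2,\qquad\mathrm{HYP}(O)\ge\mathrm{HYP}(2^B)+\delta\ell^2/8.$$

Since $\ell^2\ge k-4\sqrt k$, our assumption gives $\mu<(1+\delta/8)\ell^2$. So $P$ is a trap. □

## VI. Four or More Objectives

**Theorem VI.1.** *For $d\ge4$, $\lambda<k$, and every $\mu$, no non-decreasing $(\mu+\lambda)$-archiving algorithm is $k$-effective.*

We use two planes. The first forces all $k$ optimal points to enter at once. The second makes room for arbitrarily many points, each of which is indispensable until they do.

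*Proof.* We may assume $d=4$ and $k=\lambda+1$. Theorem IV.1 provides a trap for $\mu=k$, so let $\mu>k$.

Apply Lemma III.5 with $m=2$, $s=\mu-k$, and $\gamma=k+1$. This gives a set $U$ of $\mu-k+1$ points, each with contribution greater than $k\eta$. Let $N=[0,M]^2\setminus D(U)$, which has area $\eta$.

Let $0<\varepsilon<1/k$. Apply Lemma III.4 with $n=2k-1$, with $e_i=1$ for odd $i$ and $e_i=\varepsilon$ for even $i$, and with all $f_i=1/\varepsilon$. Let $z^*$ be the upper corner of the bounding box. Define

$$q_i=(z_i,M,M)\quad(1\le i\le2k-1),\qquad p_u=(z^*,u)\quad(u\in U).$$

Let $O$ consist of the $k$ points $q_i$ with odd $i$. Let $P$ consist of the other $\mu$ points, and let $\mathcal Y=P\cup O$.

The region $D(O)\setminus D(P)$ is the product of the odd cells $(i,i)$ with $N$. So no exchange gains more than $k\eta$. Let $X\ne P$ be reachable.

Suppose that $X$ omits some $p_u$. Since $\lambda<k$, it also omits some $q_i$ with odd $i$. The product of cell $(i,i)$ with the exclusive region of $u$ is dominated only by these two points. So $X$ loses more than $k\eta$.

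Otherwise $X$ omits $j\ge1$ points $q_i$ with even $i$ and contains at most $j$ with odd $i$. On the path $1,\dots,2k-1$, any $j$ even indices have at least $j+1$ neighbors. So $X$ omits two consecutive points $q_i,q_{i+1}$. It loses the product of cell $(i,i+1)$ with $N$, whose volume is $\eta/\varepsilon>k\eta$.

Every cell that no odd $z_i$ dominates has area at most $\varepsilon$. Hence $\mathrm{VOL}(D(P)\setminus D(O))\le4k^2\varepsilon M^2$. For small $\varepsilon$ this is less than $k\eta$, and $P$ is a trap. □

In this example $\mathrm{HYP}(\mathcal Y)-\mathrm{HYP}(P)=k\eta$ is fixed, while $\mathrm{HYP}(\mathcal Y)-\mathrm{HYP}(O)\to0$ as $\varepsilon\to0$. So the large population misses more of the volume of the front than the best $k$ points do, by an arbitrarily large factor.

## VII. Bounded Objective Values

In this section we restrict Definition II.1 to $\mathcal Y\subseteq\{1,\dots,W\}^d$.

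**Theorem VII.1.** *For every $d\ge3$ there are $c_d,C_d>0$ such that the following holds for all sufficiently large $W$, where $\Lambda=(\log W/\log\log W)^{d-2}$.*

1) *If $\mu\ge C_dk\Lambda$, every increasing $(\mu+\lambda)$-archiving algorithm is $k$-effective.*
2) *If $2\le k\le\sqrt W$, there is a $\mu\ge c_dk\Lambda$ for which no non-decreasing $(\mu+1)$-archiving algorithm is $k$-effective.*

*Proof of part 1.* Consider a bad pair and a number $K\ge2$. Fix $b\in B$. For $p\in P$ let $u(p)=\max\{b-p,0\}$, taken coordinatewise. For $u\ge0$, the point $p$ dominates $b-u$ exactly if $u\ge u(p)$.

Round every nonzero coordinate of $u(p)$ up to a power of $K$, and call the result $\hat u(p)$. Each coordinate takes at most $s=\lceil\log_KW\rceil+2$ values. Some coordinate is zero, since $b$ does not dominate $p$. A minimal vector among the $\hat u(p)$ is determined by the position of a zero and the first $d-2$ of its other coordinates. So there are at most $ds^{d-2}$ minimal vectors. Let $P_b\subseteq P$ contain one point for each of them.

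If $p$ dominates $b-u/K$, then $u\ge Ku(p)\ge\hat u(p)$, so some point of $P_b$ dominates $b-u$. Hence the map $b-u\mapsto b-u/K$ sends $\mathrm{box}(b)\setminus D(P_b)$ into $\mathrm{box}(b)\setminus D(P)$. It follows that

$$\mathrm{VOL}(\mathrm{box}(b)\setminus D(P_b))\le K^dg.$$

Let $P'=(P\cap O)\cup\bigcup_bP_b$, so that $|P'|\le kds^{d-2}$. The exclusive regions of the points of $P\setminus P'$ are disjoint and have volume at least $g$ each. They lie in the union of $D(P)\setminus D(O)$ and the sets $\mathrm{box}(b)\setminus D(P_b)$. By Lemma III.1,

$$\mu<k\,(ds^{d-2}+K^d+1).$$

For $K=(\log W)^{1/(2d)}$ the right side is $O(k\Lambda)$. □

Part 2 and Theorem V.1 rest on the following construction.

**Lemma VII.2.** *Let $d\ge3$, $r,s\ge1$, $\lambda=1$, $k=2r$, and $\mu=r\binom{s+d-2}{d-2}$. There is a trap in an objective space with integer coordinates at most $2(r+1)M^d$, where $M=(4(2s)^{d-1})^s$.*

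*Proof.* Take $U$, $\eta$, and $u^*$ from Lemma III.5 with $m=d-1$ and $\gamma=4$. Put $L=2M^d$, $x_j=jL$, and $y_j=(r+1-j)L$. For $1\le j\le r$ and $u\in U$ define

$$\begin{aligned}p_{j,u}&=(x_j+u_1,\ y_j+u_1,\ u_2,\dots,u_{d-1}),\\ o_j&=(x_j,\ y_j+M,\ M,\dots,M),\\ o'_j&=(x_j+M,\ y_j,\ M,\dots,M).\end{aligned}$$

Let $P$ consist of all $p_{j,u}$, let $O$ consist of all $o_j$ and $o_j'$, and let $\mathcal Y=P\cup O$. The construction is symmetric in the first two coordinates.

The part of $\mathrm{box}(o_j)$ with second coordinate at most $y_j$ is dominated by $p_{j,u^*}$. For $j>1$, the part with first coordinate at most $x_j-L$ is dominated by $p_{j-1,u^*}$. The rest is a translate of $(0,L]\times(0,M]^{d-1}$, in which the points $p_{j,u}$ leave volume $L\eta$ undominated. So $o_j$ gains at most $L\eta$, and by symmetry the same holds for $o_j'$.

Consider the region with first coordinate in $(x_j-L+M,x_j]$ and second coordinate above $y_j$. Only the boxes of $o_j$ and of the points $p_{j,u}$ meet it. In this region each $p_{j,u}$ has volume at least $4\eta(L-M)>L\eta$ that it shares with $o_j$ alone. Symmetrically, it shares the same volume with $o_j'$ alone. A single offspring restores at most one of these two parts. So every reachable population other than $P$ has smaller hypervolume.

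The same regions show that $\mathrm{VOL}(D(O)\setminus D(P))\ge r(L-M)\eta>rM^d$. A point of $\mathrm{box}(p_{j,u})\setminus D(O)$ has its first two coordinates above $x_j$ and $y_j$. Hence $\mathrm{VOL}(D(P)\setminus D(O))\le rM^d$, and $P$ is a trap. □

*Proof of part 2 of Theorem VII.1.* Apply Lemma VII.2 with $r=\lfloor k/2\rfloor$ and the largest $s$ for which $2M^d\le\sqrt W$. All coordinates are then at most $k\sqrt W\le W$. Since $\log M=\Theta(s\log s)$, we have $s=\Theta(\log W/\log\log W)$ and $\mu=\Omega(k\Lambda)$. □

## VIII. Worst-Case Offspring

The positive results above rely on discarded points being able to return. With worst-case offspring, the second setting of [3], no population size suffices.

**Theorem VIII.1.** *For $d=2$ and every deterministic $(\mu+\lambda)$-archiving algorithm, there is an input on which the final population has smaller hypervolume than the best two points seen.*

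*Proof.* Let $z_j=(j+1,4^{-j})$. Start from $z_1,\dots,z_\mu$ and offer $z_{\mu+1}$. Some $z_i$ is discarded. Now offer $q=(i,1)$, which dominates all $z_j$ with $j<i$. The final hypervolume is at most

$$i+2\cdot4^{-i-1}+\sum_{j\ge i+2}4^{-j}<i+4^{-i}=\mathrm{HYP}(\{q,z_i\}).\qquad\square$$

## IX. Conclusion

We asked whether a larger population can replace missing offspring. With best-case offspring and two objectives it can, at an exact price of $\lceil k/\lambda\rceil-1$ further points. With three objectives it can if and only if $\lambda\ge2$. With four or more it cannot, unless the objective values are restricted. For integer values and fixed $d$, a factor polylogarithmic in their range is enough.

Some gaps remain. For three objectives we did not optimize the constant $52$, and our bounds on the excess do not match for $c_0k<\lambda<k$. For bounded objective values we proved tightness only for $\lambda=1$. Like the notion of effectiveness itself, our results do not bound the number of generations. Finding such bounds for concrete variation operators is a natural next step.
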